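# Sharp Thresholds for Non-decomposable Metrics with Missing Labels, without Low Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the prediction of missing labels under non-decomposable metrics such as $F_1$, with no assumption on how the $L$ labels depend on each other. Each of $n$ users reveals about $\lambda$ random labels, and the learner competes with the Bayes rule that knows the population. We show that this problem has a sharp threshold at $n\approx 2^\lambda L$. Above it, the regret vanishes for every population. Below it, there are populations on which the Bayes rule is almost perfect and no learner beats guessing. For large $L$ we give a polynomial-time algorithm that succeeds at $n\approx4^\lambda L$, and we prove a low-degree lower bound with the same exponent. All three results extend to label-dependent observation rates, including positive-unlabeled (PU) learning. In general the two thresholds are $Le^{I}$ and $Le^{2I}$, where $I$ is the capacity of the channel that hides the labels.

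## 1 Introduction

A recommender system sees a few labels from each of many users and must predict the rest. Often it sees only positive labels. Its predictions are judged by metrics such as $F_1$, which are not sums of per-label losses.

Jain and Natarajan (2016) gave regret bounds that address missing labels and non-decomposable metrics together. Their method estimates label probabilities and then thresholds them. The estimation step assumes a low-rank parameter matrix, as does most of the theory of matrix completion. Without features, their bound is informative only when each user reveals many more labels than the rank. Once $n\ge L$, adding users does not improve its leading term.

Low rank serves there as a way to exploit correlations between labels. We ask when such an assumption is needed at all: *how many users does it take to exploit every correlation in an arbitrary population as well as someone who knows that population?*

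An arbitrary population has $2^L-1$ parameters, and a table of predictions from $\lambda$ revealed labels has about $L^{\lambda+1}$ entries. Nevertheless, the answer is linear in $L$, and we determine its exponent in $\lambda$ exactly.

| Setting | Statistical threshold for $n$ | Polynomial-time threshold for $n$ |
|---|---|---|
| Each label revealed with probability about $\lambda/L$ | $2^{\lambda}L$ | $4^{\lambda}L$ |
| PU: each positive revealed with probability about $\lambda/L$ | $e^{\lambda/e}L$ | $e^{2\lambda/e}L$ |
| PU with label density at most $\bar\theta\le1/e$, where $k=\lambda\bar\theta$ | $\bar\theta^{-k}L$ | $\bar\theta^{-2k}L$ |

The entries omit factors $e^{o(\lambda)}$. The statistical threshold is unconditional in both directions (Theorem 2). The last column concerns large $L$. Its upper bound is an algorithm (Theorem 3). Its lower bound is proved in the low-degree model (Theorem 4), so for general algorithms it is evidence of hardness and not a proof.

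The two thresholds have a common explanation. If the revealed labels carry at most $I$ nats about a user, then every population looks like a mixture of about $e^I$ user types, and each type takes about $L$ observations to learn. An efficient algorithm must first find eigenvalues of size $e^{-I}$ in the label covariance, which takes $Le^{2I}$ observations. The main work is to show that no population is harder than this. We prove that eigenvalues much smaller than $e^{-I}$ can be discarded from correlations of every relevant order, and that the remaining correlations can be learned from a number of users independent of $L$.

**Related Work.** Thresholding estimated probabilities is the standard route to non-decomposable metrics (Koyejo et al., 2015; Kotłowski and Dembczyński, 2015). Jain and Natarajan (2016) combine it with low-rank estimation (Lafond, 2015; Hsieh et al., 2015). Schultheis and Babbar (2021) derive unbiased losses under missing labels. Recent work on completion from very few entries per row (Cao et al., 2023; Zhang et al., 2026) and on empirical Bayes one-bit completion (Matsuda, 2026) retains low-rank structure.

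The closest models are the mixtures of Kleinberg and Sandler (2008), Rabani et al. (2014) and Li et al. (2015). The most general of these recovers a mixture supported on an $r$-dimensional subspace. It uses a number of samples cubic in $L$ and exponential in $r$, and needs $\mathrm{poly}(r/\varepsilon)$ observations from some users. We have no dimension parameter, and we predict without recovering the mixture. Our benchmark and prediction formula are those of empirical Bayes (Robbins, 1956). The multivariate Poisson regret bounds of Jana et al. (2023) grow exponentially with the dimension.

We borrow several tools. Iterated projection of moment tensors is due to Liu and Li (2022) and Diakonikolas and Kane (2024), who use it for finite mixtures. Soft covering is due to Wyner (1975) and Han and Verdú (1993). Our treatment of realized metrics adapts the pinning argument of Montanari (2008). The computational lower bound follows the approach of Hopkins and Steurer (2017), and a related gap is known for clustering with many clusters (Banks et al., 2018). To our knowledge, neither threshold for arbitrary populations was known.

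## 2 Problem Setup and Background

The *density* of $y\in\{0,1\}^L$ is $\theta_y=\frac1L\sum_jy_j$. A *population* is any distribution $P$ on vectors of density at most $\bar\theta\in(0,1]$. Taking $\bar\theta=1$ imposes no restriction.

The label vectors of $n$ users are drawn iid from $P$. Each entry with value $b$ is revealed independently with probability $p_b$, where

$$p_1=1-e^{-\lambda/L},\qquad p_0=1-e^{-\alpha\lambda/L}.\tag{1}$$

The parameters $\lambda\ge1$ and $\alpha\in[0,1]$ are known. The case $\alpha=1$ is collaborative filtering with uniform sampling, and $\alpha=0$ is PU learning. Write $\omega\in\{0,1,?\}^L$ for an observed row and $\eta_j(\omega)=\mathbb P(y_j=1\mid\omega)$.

A *rule* $f$ maps an instance $x$ to $\{0,1\}^L$, where $x$ consists of $\omega$ and independent random bits. A learner outputs a rule, which is evaluated on a fresh user. To complete the training matrix itself, one predicts each row with the rule learned from the other rows.

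**Metrics.** Let $J$ be a uniformly random label. For a grouping variable $G$, let $\mathsf C_G$ be the conditional law of $(f_J(x),y_J)$ given $G$. This is a confusion table $(\mathrm{TP},\mathrm{FP},\mathrm{FN},\mathrm{TN})$. Define

$$\Psi(f)=\mathbb E\,\psi(\mathsf C_G).$$

We consider four groupings.

1. **Micro-averaged metrics:** $G$ is constant.
2. **Instance-averaged metrics:** $G=x$.
3. **Macro-averaged metrics:** $G=J$.
4. **Realized metrics:** $G=(x,y)$, so that $\psi$ is applied to each user's actual confusion table.

We assume that $\psi$ is $\kappa$-Lipschitz in $\ell_1$, and nondecreasing in TP when both margins of the table are fixed. Accuracy qualifies. So do $F_\beta$ and the Jaccard index when their denominators are floored at a positive constant. This floor corresponds to the bounded-denominator assumption of Jain and Natarajan (2016).

Let $\Psi^*=\sup_f\Psi(f)$. The regret of a learner is $\Psi^*-\mathbb E\Psi(\hat f)$. Its minimax value over all populations is denoted by $\mathrm{Reg}^*(n,L,\lambda)$.

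**Capacity.** Define

$$\mathcal H(\theta)=\theta\log\frac1\theta+\alpha(1-\theta)\log\frac1{1-\theta},\qquad c=\max_{0\le\theta\le\bar\theta}\mathcal H(\theta).\tag{2}$$

The function $\mathcal H$ is strictly concave and $\mathcal H'(1/2)\le0$, so the maximizer $\theta_*$ lies in $(0,1/2]$. The quantity $I=c\lambda$ plays the role of the capacity of the channel (1). For $\alpha=0$ it is the classical capacity of the Poisson channel (Davis, 1980).

Let $\mathsf D_\theta$ be the table of a perfect predictor of labels with mean $\theta$. Let $\mathsf I_\theta(r)$ be the table of a predictor that outputs 1 with probability $r$, independently of the label. The gap between perfect prediction and guessing is

$$\Delta_\psi=\psi(\mathsf D_{\theta_*})-\max_r\psi(\mathsf I_{\theta_*}(r)).$$

It equals $\theta_*$ for accuracy, and $(1-\theta_*)/(1+\theta_*)$ for $F_1$ with floor at most $2\theta_*$.

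Throughout, $\alpha$, $\bar\theta$ and $\psi$ are fixed. Constants $C$ may depend on $\alpha$, on $\bar\theta$ and on a slack parameter $\gamma$, and may change from line to line. The norm $\|\cdot\|$ is Euclidean on vectors and tensors, and $\|\cdot\|_{\rm op}$ is the operator norm.

## 3 Algorithm

The algorithm estimates the distribution of an observed row, converts the estimate to label probabilities, and thresholds them.

We first put the data in Poisson form. Replace each revealed positive by a $\mathrm{Poi}(\lambda/L)$ number of copies, conditioned to be nonzero. Do the same for revealed negatives with $\mathrm{Poi}(\alpha\lambda/L)$. After shuffling, we have a pair $z=(z^+,z^-)$ of lists of labels.

Given $y$, the two lists are independent. Their lengths are $K_1\sim\mathrm{Poi}(\lambda\theta_y)$ and $K_0\sim\mathrm{Poi}(\alpha\lambda(1-\theta_y))$. Their entries are iid uniform on the positives and the negatives of $y$, respectively. The posterior of $y$ given $z$ is the same as given $\omega$.

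Put $u=y/\sqrt L$, $\mathbf o=\mathbf 1/\sqrt L$ and $\bar u=\mathbf o-u$, so that $\|u\|^2=\theta_y$ and $\|\bar u\|^2=1-\theta_y$. Let $q$ be the probability mass function of $z$. Its restriction to lists of lengths $(a,b)$ is the tensor

$$q_{ab}=L^{-(a+b)/2}\,\mathbb E\big[w_{ab}(\theta_y)\,u^{\otimes a}\otimes\bar u^{\otimes b}\big],\qquad w_{ab}(\theta)=e^{-\lambda\theta-\alpha\lambda(1-\theta)}\frac{\lambda^a(\alpha\lambda)^b}{a!\,b!}.\tag{3}$$

Let $jz$ denote $z$ with $j$ prepended to its positive list. Equation (3) gives Robbins's formula

$$\eta_j(z)=\frac{L(K_1+1)}{\lambda}\cdot\frac{q(jz)}{q(z)}.\tag{4}$$

Given any real-valued estimate $\hat q$, define $\hat\eta_j$ by substituting $\hat q$ in (4) and clipping to $[0,1]$. Set $\hat\eta_j=0$ if $\hat q(z)\le0$.

A user whose list lengths are atypical for her density contributes little probability to $q_{ab}$, but such users can dominate its Euclidean norm. To obtain the right exponent we suppress them with a polynomial filter

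$$g_{ab}(\theta)=\mathbb P\big(\mathrm{Bin}(\ell,\theta)\in S_{ab}\big).$$

The integer $\ell$, the sets $S_{ab}$, the parameters $m,\delta,\tau$ and the estimators used below are specified in Appendix A.3. Every estimate uses a fresh batch of users.

> **Algorithm 1: Thresholded Spectral Empirical Bayes**
>
> 1. Estimate $\Sigma=\mathbb E[e^{-\theta_y}uu^\top]$ to operator-norm error $\delta$. Let $V\subseteq\mathbb R^L$ be spanned by $\mathbf o$ and the estimated eigenvectors with eigenvalue above $2\delta$.
> 2. For each $(a,b)$ with $d=a+b\le m$, put $v_1=\dots=v_a=u$, $v_{a+1}=\dots=v_d=\bar u$ and $V_0=\mathbb R$. For $s=1,\dots,d$, consider the projection of $v_1\otimes\dots\otimes v_s$ onto $V_{s-1}\otimes V$. Estimate its second-moment matrix to operator-norm error $\tau$. Let $V_s$ be spanned by the estimated eigenvectors with eigenvalue above $2\tau$.
> 3. For each such $(a,b)$, estimate the projection onto $V_d$ of
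> $$M_{ab}=\mathbb E[w_{ab}(\theta_y)g_{ab}(\theta_y)\,v_1\otimes\dots\otimes v_d]$$
> to Euclidean error $\tau$. Call the result $\hat M_{ab}$ and set $\hat q_{ab}=L^{-d/2}\hat M_{ab}$. Set $\hat q=0$ on longer lists.
> 4. Take $n_0$ further users. Form scores $\mathsf s_j=(1-n_0^{-1/2})\hat\eta_j+n_0^{-1/2}\xi_j$, with $\xi_j$ iid uniform on $[0,1]$. In each group, choose the threshold on $\mathsf s$ that maximizes $\psi$ when label $j$ is treated as $\mathrm{Bernoulli}(\mathsf s_j)$.

In Step 4, micro-averaging uses one threshold, fitted on one random label from each of the $n_0$ users. Macro-averaging uses one threshold per label, fitted on the same users. Instance-averaged and realized metrics use one threshold per test user, found by comparing the $L+1$ possible expected tables.

**Remark 1.** The algorithm never writes down a tensor with $L^d$ entries. Each $V_s$ is stored as an orthonormal basis in the coordinates of $V_{s-1}\otimes V$. The projection of a product vector onto $V_d$ is computed one factor at a time. An entry of $\hat M_{ab}$ is its inner product with a product of standard basis vectors, so it is computed in the same way.

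## 4 Analysis: Regret Bounds

We first reduce regret to estimation of $q$. We then locate the statistical and computational thresholds.

### 4.1 Low density error implies low $\Psi$-regret

**Theorem 1.** *Fix an estimate $\hat q$ and let $\mathrm{Err}=\mathbb E|\hat\eta_J-\eta_J|$. For every integer $m\ge0$,*

$$\mathrm{Err}\le\Big(1+\frac{m+1}\lambda\Big)\|\hat q-q\|_1+\mathbb P(\mathrm{Poi}(\lambda)>m).\tag{5}$$

*For micro-, instance- and macro-averaged metrics, the rule from Step 4 has regret at most $4\kappa\,\mathrm{Err}+C\kappa/\sqrt{n_0}$. For realized metrics, the same bound holds with the additional term $8\kappa\lambda^{-1/8}$.*

The proof is in Appendix A.1.

### 4.2 The statistical threshold

**Theorem 2 (Main Result 1).** *Let $\lambda\to\infty$, and let $n$ and $L\ge\lambda^2$ depend on $\lambda$ in any way. Put*

$$\sigma=\frac{\log(n/L)-c\lambda}{\sqrt\lambda}.$$

*For each of the four families of metrics:*

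*(a) if $\sigma\to+\infty$, then $\mathrm{Reg}^*(n,L,\lambda)\to0$;*

*(b) if $\sigma\to-\infty$, then $\liminf\mathrm{Reg}^*(n,L,\lambda)\ge\Delta_\psi$.*

**Proof Outline for Theorem 2.** For (a), soft covering approximates $q$ by a mixture of slightly more than $e^{c\lambda}$ label vectors. There are few enough such mixtures to select a good one from the data. For (b), the population is a random code of rate just below capacity. The Bayes rule decodes each user, while the learner has seen a vanishing fraction of the codebook. See Appendices A.2 and B.1.

### 4.3 The computational threshold

**Theorem 3 (Main Result 2).** *For every $\gamma\in(0,1)$ there is a constant $C$ with the following property. Let $L\ge1$, $\lambda\ge1$, $\varepsilon\in(0,1/2]$ and*

$$n\ge\varepsilon^{-C}\big(Le^{(2c+\gamma)\lambda}+e^{C\lambda}\big).\tag{6}$$

*Then, for every population, Algorithm 1 has regret at most $\kappa\varepsilon$ for micro-, instance- and macro-averaged metrics, and at most $\kappa\varepsilon+8\kappa\lambda^{-1/8}$ for realized metrics. Training and prediction take $\mathrm{poly}(n)$ arithmetic operations and evaluations of $\psi$.*

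**Proof Outline for Theorem 3.** An individual label vector can be far from $V$, so we cannot argue that projection preserves it. We only need to preserve averages. The following inequality does this using an operator-norm bound on the residual.

**Lemma 1.** *For jointly distributed random vectors $X,Y$,*
$$\|\mathbb E[X\otimes Y]\|^2\le\|\mathbb EXX^\top\|_{\rm op}\,\mathbb E\|Y\|^2.$$

We take $X$ to be the residual of one factor of $M_{ab}$, and $Y$ to be the weighted product of the other factors. The filter bounds $\mathbb E\|Y\|^2$ by about $e^{c\lambda}$. Thus $\delta\approx e^{-c\lambda}$ suffices, and Step 1 uses about $L/\delta^2$ users. The later steps work in spaces whose dimensions do not depend on $L$. See Appendix A.3.

**Remark 2 (Comparing Jain and Natarajan, 2016).** With about $\lambda$ observations per user and $n\ge L$, their collaborative filtering bound is at best of order $(\mathrm{rank}/\lambda)^{1/4}$. Their benchmark knows each user's own parameter vector, and in general it cannot be approached when $\lambda$ is fixed. Ours is the best rule that sees the revealed labels, and no learner can beat it. For the first three families of metrics and any fixed $\lambda$, Theorem 3 reaches this benchmark as soon as $n/L\to\infty$, at any rank.

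We now turn to the factor 2 in (6). Say that a statistic $F$ has *degree at most $D$* if it is a sum of functions that each depend on at most $D$ users. This includes all polynomials of degree $D$ in the observed entries. For two laws $\mathbb P_0,\mathbb P_1$ of the data, the *advantage* of $F$ is $\mathbb E_1F/\sqrt{\mathbb E_0F^2}$.

**Theorem 4 (Main Result 3).** *Fix a micro-averaged metric with $\Delta_\psi>0$, a number $\gamma\in(0,c)$, and a sufficiently large $\lambda$. Let $L\to\infty$ with $n\le Le^{(2c-\gamma)\lambda}$. There are laws $\mathbb P_0,\mathbb P_1$ for $n+L$ observed rows such that:*

*(a) every statistic of degree $o(L)$ has advantage $O(1)$;*

*(b) any learner that uses $n$ users and has regret at most $\Delta_\psi/2$ on every population yields, with polynomial overhead, a statistic of advantage $\Omega(\sqrt L)$.*

*The implied constants may depend on $\lambda$.*

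**Proof Outline for Theorem 4.** Under $\mathbb P_0$ all labels are independent. Under $\mathbb P_1$ the population is a random code with balanced columns. Balance cancels the linear term in the overlap of two likelihood ratios, and the quadratic term is controlled below the stated sample size. A good predictor distinguishes the two laws on held-out users. See Appendix B.2.

**Remark 3.** The low-degree heuristic, in the form used by Ding et al. (2025) for block models, predicts that (a) excludes efficient statistics of unbounded advantage. If it holds for this pair of laws, the exponent $2c$ is optimal among polynomial-time learners. We do not prove the heuristic.

**Remark 4 (Collaborative filtering and PU learning).** For $\alpha=\bar\theta=1$, equation (2) gives $c=\log2$. For $\alpha=0$, it gives $c=1/e$ when $\bar\theta\ge1/e$, and $c=\bar\theta\log(1/\bar\theta)$ otherwise. These values give the table in Section 1. In the last case, each additional revealed positive per user multiplies the statistical threshold by $1/\bar\theta$ and the computational threshold by $1/\bar\theta^2$.

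## 5 Conclusions

When the logarithm of the number of users per label exceeds the capacity of the observation channel, Bayes-optimal prediction needs no structural assumption. Below capacity, some assumption such as low rank is necessary. Above twice the capacity, and for large $L$, one polynomial-time estimate serves every metric considered here. Our results take the observation rates as known and the density bound as fixed. Unknown rates, vanishing densities and instance features remain to be treated.

## Appendix A. Proofs of the Upper Bounds

### A.1 Proof of Theorem 1

**Posterior error.** Let $0\le A\le B$ and let $\hat A,\hat B$ be real. Let $r$ be $\hat A/\hat B$ clipped to $[0,1]$, or $0$ if $\hat B\le0$. Then

$$|Br-A|\le|\hat A-A|+|\hat B-B|.$$

Indeed, if $\hat B\le0$, the left side is at most $B\le|\hat B-B|$. If $\hat B>0$, there are three cases.

- Without clipping, $Br-A=(B-\hat B)r+\hat A-A$.
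- If $\hat A<0$, the left side is $A\le A-\hat A$.
- If $\hat A>\hat B$, it is $B-A\le(B-\hat B)+(\hat A-A)$.

Apply the inequality with $B=q(z)$ and $A=L(K_1+1)q(jz)/\lambda$. Average over $j$ and sum over $z$ with $K_1\le m$. The remaining $z$ have probability at most $\mathbb P(\mathrm{Poi}(\lambda)>m)$. This proves (5).

**Thresholding.** Consider one of the first three groupings. Define $\tilde\Psi$ like $\Psi$, with $y_J$ replaced by a $\mathrm{Bernoulli}(\mathsf s_J)$ variable. For every rule, the two tables in group $G$ differ in $\ell_1$ by at most $2\mathbb E[|\mathsf s_J-\eta_J|\mid G]$. Hence

$$\sup_f|\tilde\Psi(f)-\Psi(f)|\le2\kappa(\mathrm{Err}+n_0^{-1/2}).\tag{7}$$

Within a group, at a fixed prediction rate, the substituted TP is maximized by predicting 1 on the largest scores. The scores have no atoms, and the scores of one user are almost surely distinct. By monotonicity of $\psi$, threshold rules therefore maximize $\tilde\Psi$.

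For $G=x$, Step 4 finds the maximizer exactly. For micro- and macro-averaging, the table at threshold $t$ is determined by the within-group values of $\mathbb P(\mathsf s\ge t)$, $\mathbb E\mathsf s$ and

$$\mathbb E[\mathsf s\,1\{\mathsf s\ge t\}]=t\,\mathbb P(\mathsf s\ge t)+\int_t^1\mathbb P(\mathsf s\ge t')\,dt'.$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, their empirical versions have expected error $O(n_0^{-1/2})$ uniformly in $t$. So Step 4 has $\tilde\Psi$-regret $O(\kappa n_0^{-1/2})$. Applying (7) twice gives the stated bound.

**Realized metrics.** Let $\Gamma=\mathrm{Cov}(y\mid\omega)$ and $\Phi=L^{-2}\mathbb E\sum_{j,k}\Gamma_{jk}^2$. We claim that $\Phi\le\lambda^{-1/2}$.

Let $\mathcal E(t)$ be the minimum mean squared error for predicting $y_J$ when the rate of the positive list is raised from $\lambda$ to $\lambda+t$. For each $y$, the $\chi^2$-divergence between the new and old laws of the data is $e^{t^2\theta_y/\lambda}-1$. For small $t$, their total variation distance is thus at most $t/\sqrt\lambda$. Applying the new optimal predictor to the old data gives

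$$\mathcal E(0)\le\mathcal E(t)+t/\sqrt\lambda.$$

The new positive list is the union of the old list and an independent list of rate $t$. Revealing this split gives no further information on $y$. Predict $\mathbb E[y_j\mid\omega,y_k=1]=\eta_j+\Gamma_{jk}/\eta_k$ if the extra list is exactly $(k)$, and predict $\eta_j$ if its length is not 1. The list $(k)$ has conditional probability $(t/L)y_k(1+O(t))$. Omitting terms with $\eta_k=0$, we get

$$\mathcal E(t)\le\mathcal E(0)-\frac t{L^2}\,\mathbb E\sum_{j,k}\frac{\Gamma_{jk}^2}{\eta_k}+O(t^2)\le\mathcal E(0)-t\Phi+O(t^2).$$

Letting $t\to0$ proves the claim.

Each entry of $\mathsf C_{(x,y)}-\mathsf C_x$ has the form $L^{-1}\sum_jh_j(x)(y_j-\eta_j)$ with $|h_j|\le1$. Its second moment is at most $L^{-2}\mathbb E\sum_{j,k}|\Gamma_{jk}|\le\sqrt\Phi$. So the realized and instance-averaged values of any rule differ by at most $4\kappa\lambda^{-1/8}$, and the regrets differ by at most twice this. ∎

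### A.2 Proof of Theorem 2(a)

Let $Q_y$ be the law of $z$ given $y$. Let $Q_*$ be the law of two independent lists with entries uniform on $[L]$ and lengths $\mathrm{Poi}(\lambda\theta_*)$ and $\mathrm{Poi}(\alpha\lambda(1-\theta_*))$. On the support of $Q_y$, the ratio $\phi_y=dQ_y/dQ_*$ satisfies

$$\log\phi_y=K_1\log\frac1{\theta_*}+K_0\log\frac1{1-\theta_*}-\lambda(1-\alpha)(\theta_y-\theta_*).$$

Its mean under $Q_y$ is $\lambda[\mathcal H(\theta_*)+\mathcal H'(\theta_*)(\theta_y-\theta_*)]$. This is at most $c\lambda$ by first-order optimality of $\theta_*$. Its variance is at most $\lambda\log^2(1/\theta_*)$.

Put $t=\sigma\sqrt\lambda/2$ and $M=e^{c\lambda+t}$, so that $n=LMe^t$. Chebyshev's inequality gives $Q_y(\phi_y>M)\le C/\sigma^2$.

Draw $T=\lceil Me^{t/2}\rceil$ vectors $y^1,\dots,y^T$ iid from $P$. The truncated ratio $\phi_y1\{\phi_y\le M\}$ has second moment at most $M$ under $Q_*$. The average of $T$ copies is therefore within $\sqrt{M/T}$ of its mean, in expected $L^1(Q_*)$ distance. Adding back the truncated parts gives

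$$\mathbb E\Big\|\frac1T\sum_iQ_{y^i}-q\Big\|_1\le e^{-t/4}+C/\sigma^2.$$

So one of the at most $2^{LT}$ uniform mixtures of $T$ label vectors is this close to $q$.

For a family of $N\ge2$ distributions, the minimum distance estimate from $n'$ samples satisfies

$$\mathbb E\|\hat q-q\|_1\le3\min_{q'\text{ in the family}}\|q'-q\|_1+C\sqrt{\log N/n'}$$

(Devroye and Lugosi, 2001, Theorem 6.3, with Hoeffding's inequality). Apply it to these mixtures using half of the users. Since $LT/n\le2e^{-t/2}$, we get $\mathbb E\|\hat q-q\|_1\le C(e^{-t/4}+\sigma^{-2})\to0$. Theorem 1, with $m=\lceil2\lambda\rceil$ and the other half of the users, finishes the proof. ∎

### A.3 Proof of Theorem 3

**Proof of Lemma 1.** For each coordinate $Y_i$ and unit vector $v$, Cauchy–Schwarz gives

$$(\mathbb E[Y_i\langle v,X\rangle])^2\le\mathbb EY_i^2\,\|\mathbb EXX^\top\|_{\rm op}.$$

Take the supremum over $v$ and sum over $i$. ∎

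We need three more lemmas. They construct the filter, implement Step 1, and implement Steps 2 and 3. Let $\pi_{ab}(\theta)=w_{ab}(\theta)\theta^a(1-\theta)^b$, which is the probability of list lengths $(a,b)$ at density $\theta$. Note that $w_{ab}\le e^{2\lambda}$.

**Lemma 2 (Filter).** *For $\gamma\in(0,1)$ and $\varepsilon_1\in(0,1/2]$, there are $\ell\le C\lambda$ and sets $S_{ab}$ such that, for all $\theta\le\bar\theta$:*

*(i) $\sum_{a,b}\pi_{ab}(\theta)(1-g_{ab}(\theta))\le\varepsilon_1$;*

*(ii) for all $a,b$,*
$$w_{ab}(\theta)^2g_{ab}(\theta)^2\,\theta^{(a-1)_+}(1-\theta)^{(b-1)_+}\le H:=\varepsilon_1^{-C}e^{(c+\gamma)\lambda}.$$

*Proof.* Choose $\beta\in(0,1)$ with $16\beta\log(e/\beta)\le\gamma$, and put $\ell=\lceil\lambda/\beta^2\rceil$.

If $\varepsilon_1\le6e^{-\beta^2\lambda/4}$, take $S_{ab}=\{0,\dots,\ell\}$. Then (i) is trivial, and (ii) follows from $e^{4\lambda}\le(6/\varepsilon_1)^{16/\beta^2}$. Otherwise take

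$$S_{ab}=\big\{i:\ |a-\lambda i/\ell|\le2\beta\lambda,\ \ |b-\alpha\lambda(1-i/\ell)|\le2\beta\lambda\big\}.$$

By Hoeffding's inequality, $\mathrm{Bin}(\ell,\theta)/\ell$ deviates from $\theta$ by more than $\beta$ with probability at most $2e^{-2\lambda}$. By Bernstein's inequality, each of $K_1,K_0$ deviates from its mean by more than $\beta\lambda$ with probability at most $2e^{-\beta^2\lambda/4}$. A union bound gives (i).

For (ii), suppose first that $a>\lambda\theta+3\beta\lambda$ or $b>\alpha\lambda(1-\theta)+3\beta\lambda$. Then $g_{ab}(\theta)\le2e^{-2\lambda}$, so the left side is at most 4.

In the remaining case, the left side is at most $E(\lambda,\theta,a)\,E(\alpha\lambda,1-\theta,b)$, where

$$E(\nu,t,k)=\Big(\frac{e^{-\nu t}\nu^k}{k!}\Big)^2t^{(k-1)_+}.$$

In both factors, $\nu\le\lambda$ and $k\le\nu t+3\beta\lambda$.

- If $t\ge\beta$, the bound $e^{-\nu t}(\nu t)^k/k!\le1$ gives $E\le t^{-k-1}\le t^{-\nu t}\beta^{-3\beta\lambda-1}$.
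- If $t<\beta$, then $k\le4\beta\lambda$, and $\sqrt E\le\lambda^k/k!\le\beta^{-k}e^{\beta\lambda}$.

In both cases, $E\le\beta^{-1}\exp\big(\nu t\log(1/t)+8\beta\lambda\log(e/\beta)\big)$. The product of the two factors is at most $\beta^{-2}e^{\lambda\mathcal H(\theta)+\gamma\lambda}$, which proves (ii). ∎

**Lemma 3 (Step 1).** *For $\delta,\varepsilon\in(0,1/2]$, a symmetric $\hat\Sigma$ with $\mathbb P(\|\hat\Sigma-\Sigma\|_{\rm op}>\delta)\le\varepsilon$ can be computed in polynomial time from $C(L\varepsilon^{-1}\delta^{-2}+\varepsilon^{-2}\delta^{-5})$ users.*

*Proof.* We use the following case of Le et al. (2017, Theorem 2.1). Let $A$ be the adjacency matrix of a graph on $N$ vertices with independent edges, each of probability at most $d/N$. With probability at least $1-1/N$, deleting the edges at any set of at most $10N/d$ vertices gives an adjacency matrix $A'$ with

$$\|A'-\mathbb EA\|_{\rm op}\le C(\sqrt d+\sqrt{d'}),$$

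where $d'$ is the maximum degree after deletion.

Put $\mu=C_0/(\varepsilon\delta^2)$ for a large constant $C_0$. Split each label into equally many identical copies, so that the new number of labels satisfies $\mu/\delta\le L'\le L+\mu/\delta$. Assign each list entry to a uniformly random copy of its label. This gives the list model on $L'$ labels. Its matrix is $\Sigma'=O\Sigma O^\top$ for a known isometry $O$, so it suffices to estimate $\Sigma'$.

Take $\mathrm{Poi}(2\mu L')$ users and keep each entry of $z^+$ with probability $1/\lambda$. If exactly two entries remain, record them as an ordered pair. A user yields $(j,k)$ with probability $\mathbb E[e^{-\theta_y}y_jy_k]/(2L'^2)$. The counts of the pairs are therefore independent Poisson variables with means $\mu\Sigma'_{jk}\le\mu/L'$.

Let $Z_{jk}$ indicate a nonzero count. Each entry of $\mathbb EZ-\mu\Sigma'$ is at most $(\mu/L')^2$ in absolute value, so $\|\mathbb EZ-\mu\Sigma'\|_{\rm op}\le\mu^2/L'\le\mu\delta$.

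View $Z$ as a bipartite graph, with $N=2L'$ and $d=2\mu$. Delete the edges at all vertices of degree above $2\mu$, obtaining $Z'$. A vertex has such a degree with probability at most $e^{-\mu/3}$. By Markov's inequality, there are at most $10N/d$ such vertices except with probability $O(1/\mu)$. The cited theorem then gives

$$\|Z'/\mu-\Sigma'\|_{\rm op}\le C/\sqrt\mu+\delta\le2\delta.$$

The procedure needs more than $4\mu L'$ users with probability $O(1/\mu)$. For large $C_0$, the total failure probability is at most $\varepsilon$. Symmetrize the estimate and replace $\delta$ by $\delta/2$. ∎

**Lemma 4 (Independent copies).** *Let $R\ge1$ be an integer and $B=1+2R/\lambda$. From one user we can compute a scalar $\chi$ and vectors $\hat u_1,\dots,\hat u_R$ that are independent given $y$ and satisfy*

$$|\chi|\le1,\qquad\mathbb E[\chi\mid y]=e^{-\lambda\theta_y-\alpha\lambda(1-\theta_y)},\qquad\mathbb E[\hat u_i\mid y]=u.$$

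*The conditional second-moment matrices of $\hat u_i$ and $\mathbf o-\hat u_i$ have operator norm at most $B$.*

*Proof.* Assign each entry of $z^+$ to part 0 with probability $1/2$, and to each of the parts $1,\dots,R$ with probability $1/(2R)$. Given $y$, the count vectors $N_0,\dots,N_R$ have independent Poisson coordinates. Put

$$\chi=e^{-\alpha\lambda}(2\alpha-1)^{\|N_0\|_1},\qquad\hat u_i=\frac{2R\sqrt L}{\lambda}N_i.$$

The mean of $\chi$ follows from the Poisson generating function. The vector $\hat u_i$ has mean $u$ and covariance $(2R/\lambda)\,\mathrm{diag}(y)$. Finally, $\|u\|,\|\bar u\|\le1$. ∎

**Parameters.** Let $m$ be the least integer with $m\ge8\lambda$ and $(m/\lambda)^m\ge\varepsilon^{-4}$. By minimality,

$$m\le C(\lambda+\log(1/\varepsilon)),\qquad(m/\lambda)^m\le\max(9^{9\lambda},\varepsilon^{-16}).$$

The tail $\zeta=\mathbb P(\mathrm{Poi}(\lambda)>m)$ is at most $(e\lambda/m)^m\le(m/\lambda)^{-m/2}$. Since $2+(m+1)/\lambda\le(m/\lambda)^{m/4}$, we have

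$$\big(2+(m+1)/\lambda\big)\,\zeta\le\varepsilon.\tag{8}$$

Apply Lemma 2 with $\varepsilon_1=\varepsilon/(m+2)$, and set

$$\delta=\frac{\varepsilon_1^2}{(m+1)^6H},\qquad\tau=\frac{\varepsilon_1^2e^{-4\lambda}}{(m+1)^6},\qquad R=2m+\ell,\qquad n_0=\lceil\varepsilon^{-2}\rceil.$$

Call a quantity *moderate* if it is at most $(e^\lambda/\varepsilon)^C$. The quantities $1/\delta$, $1/\tau$ and $2^\ell$ are moderate. So is $B^R$, because $R\le Cm$ and $B\le(m/\lambda)^C$.

**The subspaces.** Suppose $S\succeq0$, $\mathrm{tr}\,S\le1$, and $\hat S$ is symmetric with $\|\hat S-S\|_{\rm op}\le\tau$. By Weyl's inequality, $\hat S$ has at most $1/\tau$ eigenvalues above $2\tau$. Every unit vector $v$ orthogonal to their eigenvectors satisfies $v^\top Sv\le3\tau$.

Let $\Pi$ be the projection onto $V$. For fixed $(a,b)$, let $t_s$ be the projection of $v_1\otimes\dots\otimes v_s$ onto $V_s$, with $t_0=1$. Its projection onto $V_{s-1}\otimes V$ is $t_s'=t_{s-1}\otimes\Pi v_s$.

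Suppose the estimates have their prescribed accuracy. The preceding observation gives $\dim V\le1+1/\delta$ and $\dim V_s\le1/\tau$. Using $\mathbb Euu^\top\preceq e\Sigma$, it also gives

$$\big\|\mathbb E(u-\Pi u)(u-\Pi u)^\top\big\|_{\rm op}\le9\delta,\qquad\big\|\mathbb E(t'_s-t_s)(t'_s-t_s)^\top\big\|_{\rm op}\le3\tau.\tag{9}$$

**The estimators.** Condition on the earlier batches and suppose their estimates were accurate. In $v_1\otimes\dots\otimes v_s$, replace each factor by $\hat u_i$ or $\mathbf o-\hat u_i$, using distinct copies from Lemma 4. The result is conditionally unbiased, and its conditional second-moment matrix has operator norm at most $B^s$. Its projection onto a subspace of dimension $N$ therefore has conditional mean square at most $B^sN$.

For Step 2, form two such projections onto $V_{s-1}\otimes V$ from disjoint copies, and symmetrize their outer product. This is unbiased for $\mathbb Et_s't_s'^\top$. Its mean squared Frobenius norm is at most $(2B^m/(\delta\tau))^2$.

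For Step 3, use $\ell$ further copies to form $\hat\theta_i=\langle\mathbf o,\hat u_i\rangle$ and

$$\hat g=\sum_{A\subseteq[\ell]:\,|A|\in S_{ab}}\ \prod_{i\in A}\hat\theta_i\prod_{i\notin A}(1-\hat\theta_i).$$

This has conditional mean $g_{ab}(\theta_y)$ and conditional mean square at most $4^\ell B^\ell$. Multiply the projection onto $V_d$ by $\chi\hat g\,\lambda^a(\alpha\lambda)^b/(a!\,b!)$. The result is unbiased for $\mathbb E[w_{ab}g_{ab}t_d]$, and its mean square is at most $e^{4\lambda}4^\ell B^R/\tau$.

Steps 2 and 3 contain at most $(m+1)^3$ estimates, all with moderate second moments. By Chebyshev's inequality, averages over batches of moderate size make all of them accurate, except with total probability $\varepsilon$.

By Lemma 3, Step 1 fails with probability at most $\varepsilon$. It uses a moderate number of users plus

$$CL\varepsilon^{-1}\delta^{-2}\le L(m/\varepsilon)^Ce^{2(c+\gamma)\lambda}\le\varepsilon^{-C}Le^{(2c+3\gamma)\lambda}.$$

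By Remark 1, the running time is polynomial in $L$ and moderate quantities.

**The error.** Suppose all estimates are accurate, and abbreviate $W=w_{ab}(\theta_y)g_{ab}(\theta_y)$. We have the telescoping identity

$$\begin{aligned}v_1\otimes\dots\otimes v_d-t_d={}&\sum_{s=1}^d\Pi v_1\otimes\dots\otimes\Pi v_{s-1}\otimes(v_s-\Pi v_s)\otimes v_{s+1}\otimes\dots\otimes v_d\\&+\sum_{s=1}^d(t_s'-t_s)\otimes\Pi v_{s+1}\otimes\dots\otimes\Pi v_d.\end{aligned}$$

Multiply by $W$ and take expectations.

In the first sum, $v_s-\Pi v_s=\pm(u-\Pi u)$, because $\mathbf o\in V$. By Lemma 2(ii), $W$ times the product of the other factors has squared norm at most $H$. Lemma 1 and (9) bound the norm of each term by $3\sqrt{\delta H}$.

In the second sum, the bound $W\le e^{2\lambda}$, Lemma 1 and (9) bound the norm of each term by $\sqrt{3\tau}\,e^{2\lambda}$. Adding the error of Step 3 gives

$$\|\hat M_{ab}-M_{ab}\|\le3m\sqrt{\delta H}+m\sqrt{3\tau}\,e^{2\lambda}+\tau\le\frac{6\varepsilon_1}{(m+1)^2}.$$

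These tensors have $L^d$ entries, so Cauchy–Schwarz gives the same bound for $\|\hat q_{ab}-L^{-d/2}M_{ab}\|_1$. Moreover, by (3),

$$\|q_{ab}-L^{-d/2}M_{ab}\|_1=\mathbb E[\pi_{ab}(\theta_y)(1-g_{ab}(\theta_y))].$$

Sum over $a+b\le m$ and use Lemma 2(i). Longer lists have probability at most $\zeta$. Hence $\|\hat q-q\|_1\le7\varepsilon_1+\zeta$.

By (5) and (8), $\mathrm{Err}\le8\varepsilon$. The failure probability is at most $2\varepsilon$ and $\mathrm{Err}\le1$ always, so $\mathbb E\,\mathrm{Err}\le10\varepsilon$. Apply Theorem 1, and rescale $\varepsilon$ and $\gamma$ by constants. ∎

## Appendix B. Proofs of the Lower Bounds

For a codebook $U\in\{0,1\}^{T\times L}$, let $P_U$ be the law of a uniformly chosen row. We generate the mask (1) in two stages. Each entry is *probed* with probability $p_1\le\lambda/L$, independently of its value. A probed one is always revealed, and a probed zero is revealed with probability $p_0/p_1$.

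**Lemma 5 (Decoding).** *Let $0<\theta\le1/2$, $L\ge\lambda^2$ and $h=\lambda\mathcal H(\theta)-\log T-1>0$. Suppose either that the entries of $U$ are iid $\mathrm{Bernoulli}(\theta)$, or that its columns are iid uniform among vectors with exactly $\theta T$ ones. The rule that outputs the first row consistent with $\omega$ recovers $y\sim P_U$ except with probability*

$$e^{-h/2}+4\lambda\log^2(1/\theta)/h^2,$$

*on average over $U$.*

*Proof.* Let $N_1,N_0$ count the revealed ones and zeros, and put $S=N_1\log\frac1\theta+N_0\log\frac1{1-\theta}$. Given the true row and the mask, any other fixed row is consistent with probability at most $e^{-S}$. For balanced columns this uses $(\theta T-1)/(T-1)\le\theta$ and its analogue for zeros.

The variable $S$ is a sum of $L$ iid terms. Its mean is at least $\lambda\mathcal H(\theta)-\lambda^2/L\ge\log T+h$, and its variance is at most $\lambda\log^2(1/\theta)$. Apply Chebyshev's inequality to the event $S<\log T+h/2$, and a union bound over rows on its complement. ∎

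### B.1 Proof of Theorem 2(b)

Put $\theta=\theta_*-\lambda^{-1/2}$ and $T=\lceil\lambda^2\max(1,n/L)\rceil$. Let $U$ have iid $\mathrm{Bernoulli}(\theta)$ entries. Since $\lambda\mathcal H(\theta)=c\lambda-O(\sqrt\lambda)$ and $\sigma\to-\infty$, we have $h/\sqrt\lambda\to\infty$ in Lemma 5.

By Hoeffding's inequality, some row has density above $\bar\theta$ with probability at most $Te^{-2L/\lambda}\le e^{(c-2)\lambda}\to0$. As $\psi$ is bounded, it suffices to lower bound the regret averaged over $U$.

**The Bayes rule.** Row means of $U$ deviate from $\theta$ by at most $L^{-1/2}$ in expectation, and column means by at most $T^{-1/2}$. For each grouping, $\mathbb P(y_J=1\mid G)$ is a column mean or a conditional average of row means. Therefore

$$\mathbb E\big|\mathbb P(y_J=1\mid G)-\theta\big|\to0.\tag{10}$$

Together with Lemma 5, this gives $\mathbb E\Psi^*\ge\psi(\mathsf D_\theta)-o(1)$.

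**The learner.** Condition on the row indices of the training users, on all masking coins for the training users and the test user, and on the random bits of the learner and its rule. Expose the entries of $U$ probed in training, and all columns probed for the test user. Each entry is exposed with probability at most $np_1/T+p_1\le2/\lambda$.

For each possible row $t$ of the test user, the prediction $f^t$ is now determined. The unexposed entries are still iid $\mathrm{Bernoulli}(\theta)$. Consider the array with entries $f^t_j(U_{tj}-\theta)$. Its average along a fixed row has expected absolute value at most $2/\lambda+L^{-1/2}$. Along a fixed column, the bound is $2/\lambda+T^{-1/2}$. By Jensen's inequality, for each grouping,

$$\mathbb E\big|\mathbb E[\hat f_J(x)(y_J-\theta)\mid G]\big|\to0.$$

Let $r_G=\mathbb P(\hat f_J(x)=1\mid G)$. The last display and (10) give $\mathbb E\|\mathsf C_G-\mathsf I_\theta(r_G)\|_1\to0$. Hence

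$$\mathbb E\Psi(\hat f)\le\max_r\psi(\mathsf I_\theta(r))+o(1),$$

uniformly over learners. Since $\theta\to\theta_*$, the result follows. ∎

### B.2 Proof of Theorem 4

Choose a rational $\theta\in(0,\theta_*)$ such that

$$\mathcal H(\theta)\ge c-\gamma/4,\qquad\psi(\mathsf D_\theta)-\max_r\psi(\mathsf I_\theta(r))\ge\tfrac78\Delta_\psi.$$

Let $T$ be the least integer with $T\ge e^{(c-\gamma/3)\lambda}$ and $\theta T\in\mathbb Z$. Put $N=n+L$. For large $\lambda$ we have $T\ge\max(2,\lambda)$ and

$$\frac{N\lambda^2}{LT^2}\le2\lambda^2e^{-\gamma\lambda/3}\le\frac1{80}.\tag{11}$$

Under $\mathbb P_0$, all labels are iid $\mathrm{Bernoulli}(\theta)$. Under $\mathbb P_1$, draw $U$ with iid uniform columns of weight $\theta T$, and then draw users from $P_U$. In both cases the labels are revealed according to (1). Below, $\lambda$ and $T$ are fixed and $L\to\infty$.

**Part (a).** Standardize a single label $y$ as $s=(y-\theta)/\sqrt{\theta(1-\theta)}$. Let $o\in\{0,1,?\}$ be its observation and $\varphi(o)=\mathbb E_0[s\mid o]$. The likelihood ratio of $o$ given the label, relative to $\mathbb P_0$, is $1+s\varphi(o)$. We have $\mathbb E_0\varphi=0$. Conditioning further on the probe and its outcome shows that $\rho:=\mathbb E_0\varphi^2\le p_1\le\lambda/L$.

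Let $\Lambda_U$ be the likelihood ratio of one observed row under $P_U$. For independent codebooks $U,U'$ with standardized entries $s_{tj},s'_{tj}$, put

$$\mathcal R=\mathbb E_0[(\Lambda_U-1)(\Lambda_{U'}-1)]=\frac1{T^2}\sum_{t,t'}\prod_{j=1}^L(1+\rho s_{tj}s'_{t'j})-1.$$

The full likelihood ratio is $\sum_{A\subseteq[N]}\mathbb E_U\prod_{i\in A}(\Lambda_U(\omega_i)-1)$. Its terms are orthogonal under $\mathbb P_0$, and those with $|A|>D$ are orthogonal to every statistic of degree at most $D$. By Cauchy–Schwarz, the squared advantage of such a statistic is at most

$$\mathbb E_{U,U'}\sum_{i\le D}\binom Ni|\mathcal R|^i.\tag{12}$$

Define $Z\in\mathbb R^{T^2}$ by $Z_{tt'}=L^{-1/2}\sum_js_{tj}s'_{t'j}$. Each standardized column has sum zero, squared norm $T$, and covariance of operator norm $T/(T-1)\le2$. Thus $\sum_{t,t'}Z_{tt'}=0$. Also, $Z$ is a sum of $L$ independent centered vectors of norm $T/\sqrt L$, and its covariance has operator norm at most 4.

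By Bernstein's inequality, $\mathbb P(\langle v,Z\rangle\ge r)\le e^{-r^2/10}$ for every unit vector $v$ and $0\le r\le\sqrt L/T$. A $1/2$-net of the sphere gives

$$\mathbb P(\|Z\|\ge r)\le5^{T^2}e^{-r^2/40}\qquad(0\le r\le\sqrt L/T).\tag{13}$$

Suppose first that $\|Z\|\le\sqrt L/T$. Then $X_{tt'}=\rho\sqrt LZ_{tt'}$ satisfies $|X_{tt'}|\le\lambda/T\le1$. Since $|s_{tj}s'_{t'j}|\le1/\theta$,

$$\prod_j(1+\rho s_{tj}s'_{t'j})=\exp\big(X_{tt'}+O(1/L)\big).$$

Use $|e^X-1-X|\le X^2$ and $\sum_{t,t'}X_{tt'}=0$ to obtain

$$|\mathcal R|\le\frac{\lambda^2\|Z\|^2}{LT^2}+O(1/L).$$

By (11) and $N=O(L)$, the sum in (12) is at most $e^{N|\mathcal R|}=O(e^{\|Z\|^2/80})$. Integrating the tail (13) shows that this event contributes $O(1)$.

On the complementary event, use $|\mathcal R|\le e^{\lambda/\theta}$. Since $N=O(L)$ and $D=o(L)$, the sum in (12) is $e^{o(L)}$. By (13), the event has probability at most $5^{T^2}e^{-L/(40T^2)}$. Its contribution tends to zero, which proves (a).

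**Part (b).** Run the learner on the first $n$ users. Let $\mathrm{TP}$ and $r$ be the true-positive mass and prediction rate of its rule $\hat f$, and put $\Theta=\mathrm{TP}-\theta r$. Under $\mathbb P_0$, an unprobed label is independent of the prediction, so $|\Theta|\le p_1\to0$.

Under $\mathbb P_1$, the mean label is exactly $\theta$, and all rows of $U$ have density at most $\bar\theta$ with probability tending to 1. In Lemma 5 we have $h\ge\gamma\lambda/12-O(1)$. So $\mathbb E\Psi^*\ge\psi(\mathsf D_\theta)-\Delta_\psi/8$ for large $\lambda$. The assumed regret bound now gives

$$\mathbb E_1\Psi(\hat f)\ge\max_{r'}\psi(\mathsf I_\theta(r'))+\Delta_\psi/4-o(1).$$

Monotonicity and the Lipschitz property give $\Psi(\hat f)\le\psi(\mathsf I_\theta(r))+4\kappa\Theta_+$. Put $\nu=\Delta_\psi/(32\kappa)$. Then $\mathbb E_1\Theta_+\ge2\nu-o(1)$. Since $\Theta\le1$, it follows that $\mathbb P_1(\Theta\ge\nu)\ge\nu-o(1)$.

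It remains to estimate $\Theta$ from the other $L$ users. Let $z^{(-i)}$ be $z$ with its $i$th positive entry removed. Mecke's identity for the Poisson list, which also follows directly from (4), gives

$$\mathbb E\Big[\frac1\lambda\sum_{i=1}^{K_1}\hat f_{z_i^+}(z^{(-i)})\Big]=\frac1L\sum_j\mathbb E[y_j\hat f_j(z)]=\mathrm{TP}.$$

The variable in brackets lies in $[0,K_1/\lambda]$, so its second moment is at most 2. The rate $r$ is the mean of $\|\hat f(z)\|_1/L$. Averaging over the $L$ users gives a conditionally unbiased estimate $\hat\Theta$ with variance $O(1/L)$.

Let $F=1\{\hat\Theta\ge\nu/2\}$. Chebyshev's inequality gives $\mathbb E_0F^2=O(1/L)$ and $\mathbb E_1F\ge\nu-o(1)$. The advantage of $F$ is therefore $\Omega(\sqrt L)$. ∎
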